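# STATISTICAL CHARACTERIZATION OF THE SEQUENCES THAT HAVE A SHORTEST TIME-BOUNDED PROGRAM

Claude

*Autonomous unpublished manuscript*

We write $X=\{0,1\}$, and $Y_b=\{0,\dots,b-1\}$ for an integer $b\ge 2$. The sets of binary words and of infinite binary sequences are $X^*$ and $X^\infty$. The empty word is $\Lambda$, the first $n$ symbols of $z$ form $z^n$, and $\sqsubseteq$ is the prefix relation. Logarithms without subscript are binary, with $\log 0:=0$.

We begin informally. Following a question of Daley [5], Fuchs [7] called a sequence $z$ learnable if its initial segments have best time-bounded descriptions. He proved that this happens exactly when $z$ is random for some recursive measure; see also [12]. In that definition each $z^n$ receives a description of its own, and the descriptions need not fit together. A program for $z$, however, is one infinite string, of which a machine reads more and more as it prints $z$. Every finite word has a shortest program. Which infinite sequences have one?

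We answer this for programs with a recursive time bound, and for programs with a polynomial time bound. "Shortest" means shortest for all $z^n$ at once, up to an additive constant, among the programs of the same kind. In the recursive case the results are as follows.

- A sequence has a shortest program over $b$ letters iff it is recursively random for a recursive measure whose values have a bounded number of significant digits in base $b$ (Theorem 1).
- It has both a shortest binary and a shortest ternary program iff it is recursive (Theorem 2). This is a counterpart, for program size, of Cobham's theorem on finite automata [4].
- The condition on digits disappears when an excess of $O(\log n)$ symbols is tolerated (Theorem 3). An excess of $o(\log n)$ is not enough (Theorem 2).

The same theorems hold in polynomial time, with randomness defined by incompressibility, and they need no unproved hypothesis. Only the decoder is assumed to be efficient. Minimality then forces an efficient measure, and an efficient way to list the initial segments of the program from its output. Without time bounds the characterization is false (Theorem 4).

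Earlier work on single infinite descriptions concerns their length, not the existence of a least one. Doty [6] determined the best asymptotic rate, and [11] does so in polynomial time. Barmpalias and Lewis-Pye [2] showed that every $z$ has a description which yields $z^n$ from $K(z^n)+\log n+O(1)$ bits, where $K$ is prefix complexity. A conflict between small delay and small redundancy is known for source codes [13], where the source and the encoder are given. Here neither is given.

Fuchs obtains his measure by summing over all descriptions, and this is not available in polynomial time. If one-way functions exist, some sequences have much shorter polynomial-time descriptions than polynomial-time martingales can account for [10]. The passage from efficient compression schemes to predictors is studied in [9].

We turn to the definitions. The letter $\mathcal T$ stands for either REC, the class of nondecreasing recursive functions, or POL, the class of polynomials with natural coefficients. Time bounds satisfy $T(n)\ge n$.

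(1) A *$b$-machine* is a deterministic multitape Turing machine with a one-way input tape over $Y_b$ and a one-way output tape over $X$.

(2) A word $w$ *describes* $x$ on $M$ in time $T$ if, on inputs beginning with $w$, the output of $M$ begins with $x$, its $i$-th bit appears within $T(i)$ steps for $i\le|x|$, and exactly $w$ has been read when the last bit of $x$ appears. The only description of $\Lambda$ is $\Lambda$. The description has a *pause* if the next input or output operation of $M$ is a request for input, made within $T(|x|+1)$ steps.

(3) A *program for $z$ over $Y_b$* is a pair $(M,y)$, where the $b$-machine $M$ prints $z$ on the infinite input $y$. Its *use* $u(n)$ is the number of symbols read when the $n$-th bit appears, and $u(0)=0$. It is a *$\mathcal T$-program* if, for some $T\in\mathcal T$ and all $n$, this bit appears within $T(n)$ steps.

**Definition:**

A $\mathcal T$-program for $z$ over $Y_b$ with use $u$ is *shortest up to $h$* if every $\mathcal T$-program for $z$ over $Y_b$, with use $u'$, satisfies
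$$u(n)\le u'(n)+h(n)+O(1).$$
The constant may depend on the second program. For $h=0$ we say *shortest*.

(4) A *$\mathcal T$-semimeasure* is a function $p:X^*\to\mathbb Q\cap[0,1]$, computable in time $T(|x|)$ for some $T\in\mathcal T$, with $p(\Lambda)=1$ and $p(x)\ge p(x0)+p(x1)$. With equality it is a *$\mathcal T$-measure*. Every $\mathcal T$-semimeasure $q$ lies below a $\mathcal T$-measure: put $p(x1)=q(x1)$ and $p(x0)=p(x)-q(x1)$.

(5) A number is *$C$-short* in base $b$ if it equals $Nb^{-e}$ with integers $e$ and $0\le N\le C$. A measure is *$b$-finite* if, for one constant $C$, all its values are $C$-short in base $b$.

For example, concatenate the words $00,01,1$, chosen independently with probabilities $\frac12,\frac14,\frac14$. The resulting measure is 2-finite, although $\frac23$ is one of its conditional probabilities.

**Definition:**

$z$ is *$(p,\mathcal T)$-random up to $n^c$* if $p(z^n)>0$ for all $n$ and the following holds. For every $a\ge2$, every $a$-machine $A$ and every $T\in\mathcal T$ there is a constant $D$ such that
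$$a^{-|w|}\le D\,n^c\,p(z^n)$$
whenever $n\ge1$ and $w$ describes $z^n$ on $A$ in time $T$. For $c=0$ we say *$(p,\mathcal T)$-random*.

To compare this with martingales we need a coding lemma, which we state for general trees. A *$\mathcal T$-tree* is a rooted tree with positive rational weights $q(v)$. The root has level 0 and weight 1, and the children of $v$ together weigh at most $q(v)$. For some $T\in\mathcal T$, the children of a node of level $n-1$ and their weights can be listed in time $T(n)$ from the path to that node. With the base $b$ understood, put
$$\lambda(v):=\min\{j\mid b^{-j}\le q(v)\}.$$

**Lemma 1.**

For every $\mathcal T$-tree there is a machine with input over $Y_b$ that walks down the tree and has the following properties. Whenever it enters level $n$, it does so in time polynomial in $T(n)$.

(a) Each node $v$ is entered, on some input, after at most $-\log_b q(v)+2$ symbols.

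(b) A node $v$ of level $n$ is never entered after more than $-\log_b q(v)+2\log_b(n+2)+3$ symbols.

(c) If all weights have terminating expansions in base $b$, we may require instead of (b) that $v$ can be entered after exactly $j$ symbols iff the digit of $b^{-j}$ in $q(v)$ is not zero. The least such $j$ is $\lambda(v)$.

**Proof:**

We start with (c), which is the generator of Knuth and Yao [8] applied along a tree. Let $v'$ range over the children of $v$, and put
$$N_j(v)=\lfloor b^jq(v)\rfloor,\qquad d_j(v)=N_j(v)-bN_{j-1}(v),\qquad r_j(v)=N_j(v)-\sum_{v'}N_j(v').$$
The $d_j(v)$ are the digits of $q(v)$. We have $r_j(v)\ge0$, $r_{-1}(v)=0$ and
$$d_j(v)+b\,r_{j-1}(v)=\sum_{v'}d_j(v')+r_j(v).$$

The states of the machine are triples $(v,j,t)$, where $t\ge0$ is an integer below this common value. It starts in $(\text{root},0,0)$. Divide the possible $t$ into blocks of sizes $d_j(v')$ and a last block of size $r_j(v)$. Let $t'\ge0$ be the position of $t$ in its block.

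In the block of $v'$ the machine enters $v'$ in state $(v',j,t')$. In the last block it reads a symbol $c$ and goes to $(v,\,j+1,\,d_{j+1}(v)+bt'+c)$. By induction, each state $(v,j,t)$ is reached on exactly one word of length $j$. So $v$ is entered on exactly $d_j(v)$ words of length $j$. Entering level $n$ takes $n+j$ transitions, where $j$ is bounded by the length of the expansion. This gives the time bound.

For general weights let $\gamma_n=(n+2)/(2n+2)$. At level $n$, truncate $\gamma_nq(v)$ at $\lceil2\log_b(n+2)\rceil$ places after its leading digit. Since $\gamma_{n+1}/\gamma_n=1-(n+2)^{-2}$, the result lies between $\gamma_{n+1}q(v)$ and $\gamma_nq(v)$. These numbers are again tree weights, and they are at least $q(v)/2$. Applying (c) to them gives (a) and (b). ∎

By Lemma 1(a),

(6) if $z$ is $(p,\mathcal T)$-random, then $q(z^n)/p(z^n)$ is bounded for every $\mathcal T$-semimeasure $q$.

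For REC the converse holds as well, because the sum of $a^{-|w|}$ over the descriptions of $x$ on $A$ in time $T$ is a REC-semimeasure. This is the argument of Theorem 1 in [7]. Thus $(p,\mathrm{REC})$-randomness is ordinary recursive randomness: every recursive $p$-martingale stays bounded on $z$. For POL we claim only (6).

A short description of one segment $z^n$ need not extend to a program for $z$. The next lemma shows that a pause is enough to let it compete with programs.

**Lemma 2.**

Let a $\mathcal T$-program for $z$ over $Y_b$, with use $u$, be shortest up to $\delta\log n$, where $\delta\ge0$. Let $A$ be a $b$-machine and $T\in\mathcal T$. Then there is an $s$ such that no $z^n$ has a description with a pause on $A$, in time $i\mapsto T(i+s)$, of length at most $u(n)-\delta\log n-s$.

**Proof:**

Assume that every $s$ has such a description. We build a better program, which works in stages. Each stage runs $A$ afresh on one of these descriptions $w$ and suppresses the output bits already printed.

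Choose $e\in\{0,1\}$ different from the last symbol of $w$, if there is one. Write $e^{(m)}$ for a run of $m$ symbols $e$. Let $j$ be the largest number with $w^je^{(j+1)}\sqsubseteq w$, if one exists. The input of the stage consists of $e$, a flag saying whether $j$ exists, and the word $we^{(|w|+1)}$. If $j$ exists, the first $2j+1$ symbols of this word are replaced by a code of the same length: each symbol of $w^j$ preceded by 1, and then a closing 0. The code is read only as far as the requests of $A$ require.

Suppose $A$ requests its $m$-th symbol, and this lies beyond the coded part. The machine inspects positions $m,\dots,2m-1$ until it finds a symbol other than $e$. If it finds one, it gives symbol $m$ to $A$. Otherwise it ends the stage. For $m\le|w|$ the search succeeds within $w$, by the choice of $e$ and the maximality of $j$. For $m=|w|+1$ it fails. Hence the stage reads $|w|+2$ symbols before completing $z^n$. Because of the pause it prints nothing further, and it ends after $2|w|+3$ symbols.

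Suppose the first $k-1$ stages have printed $z^{n_{k-1}}$ and read $R$ symbols. For stage $k$ take $s=R+u(n_{k-1})+k$. Then $n_k>n_{k-1}$, and the new use satisfies
$$u'(n_k)\le u(n_k)-\delta\log n_k-k+2.$$

It remains to bound the time. If $T_0$ is the time bound of the given program, then $s=O((n_{k-1}+1)(T_0(n_{k-1})+1))$. Serving $m$ requests needs $O(m)$ input symbols. So bit $i$ appears after at most $i$ stages, each of which has run for a time polynomial in $T(O(iT_0(i)))$. We have obtained a $\mathcal T$-program, contradicting minimality. ∎

We record two devices for building the machine $A$.

First, a $b$-machine can simulate an $a$-machine. Apply Lemma 1 to the tree $Y_a^*$ with weights $a^{-|w|}$, and answer each request by walking down one level. This produces $w$ from at most $|w|\log_ba+2$ symbols.

Second, a number $n\ge1$ can be announced with $2\log n+1$ symbols, without holding up the earlier output. After output bits number $1,2,4,\dots$ the machine reads a control symbol, until it finds a 1. If this happens after bit $2^m$, it reads $n-2^m$ in $m$ binary digits. It can then pause after bit $n$.

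Under the hypothesis of Lemma 2 we therefore have, for every $a$-machine $A$ and $T\in\mathcal T$:

(7) if $w$ describes $z^n$ on $A$ in time $T$, then $u(n)\le|w|\log_ba+(\delta+2)\log n+O(1)$.

We may also follow the given program to an announced position, read the next bit of $z$ literally, print it and pause. Hence there is an integer $\ell$ such that

(8) $u(n)-u(n-1)\le\ell\log(n+1)$ for all $n\ge1$.

Now comes the main construction. Let $(M,y)$ be a program for $z$ over $Y_b$ that has time bound $T\in\mathcal T$ and satisfies (8). We follow a few competing descriptions at a time, as in sequential decoding [1]. A description that drops out of the competition starts a new one, so that its weight is retained.

Let $\sigma:\mathbb N\to\mathbb N$ be nondecreasing and computable in time polynomial in $n$, with $\sigma(n)=O(\log(n+2))$. Put $C_n=b^{\sigma(n)}$. A node of level $n$ is a pair $v=(x,W)$. Its *label* $x$ has length $n$, and $W$ is a nonempty set of descriptions of $x$ on $M$ in time $T$. Its weight is $q(v)=\sum_{w\in W}b^{-|w|}$. The root is $(\Lambda,\{\Lambda\})$.

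Let $v=(x,W)$ have level $n-1$, and let $a\in X$. List the descriptions of $xa$ that extend a word of $W$ by at most $\ell\log(n+1)$ symbols. Call them $w_1,w_2,\dots$, ordered by length and then lexicographically. *Keep* $w_i$ if
$$\sum_{j\le i}b^{-|w_j|}\le C_n\,b^{-|w_i|}.$$
If the list is not empty, the kept words form a nonempty initial part of it. They make up the *main child* of $v$ with label $xa$. Every other $w_i$ is *dropped at* this main child, and gives a *side child* $(xa,\{w_i\})$ of $v$.

The lists for $a=0$ and $a=1$ together form a prefix-free set. By Kraft's inequality, the children of $v$ weigh at most $q(v)$.

**Fact 1:** A node $(x,W)$ of level $n$ has $C_n$-short weight $q$, and $b^{-|w|}\le q\le C_nb^{-|w|}$ for all $w\in W$. In particular $|W|\le C_n$.

This is the condition for keeping the longest word of $W$. So only polynomially many words are tried at each step, and we have a $\mathcal T$-tree. By (8) it has a path $v_0,v_1,\dots$ such that $v_n$ has label $z^n$ and contains $y^{u(n)}$. A machine walking down the tree will always print the labels as it goes.

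**Fact 2:** If $w$ is dropped at a main child $v'$ of level $n$, then $\lambda(v')\le|w|-\sigma(n)$.

It suffices to consider the first dropped word $w$. For it, $b^{|w|}q(v')$ is an integer and $b^{|w|}q(v')+1>C_n$.

**Fact 3:** Let $B,B_0,B_1$ be $C$-short. If $B>B_0+B_1$, then $B-B_0-B_1\ge B/(8C^2)$. If $B=B_0+B_1>0$, then $B_0/B$ is a fraction with denominator at most $8C^3$.

A positive $C$-short number $F$ is an integer multiple of a power of $b$ that is at least $F/C$. For the first claim let $B_0\ge B_1$. If $B_0<B/4$, we are done. Otherwise $B$ and $B_0$ are multiples of a common power of $b$ that is at least $B/(4C)$, so $B-B_0\ge B/(4C)$. If $B_1<B/(8C)$, we are done again. Otherwise all three numbers are multiples of a power of $b$ that is at least $B/(8C^2)$, and the claim follows.

For the second claim let $B_0>0$. The first claim, applied to $B,B_1,0$, gives $B_0/B\ge1/(8C^2)$. Write $B_0/B=N_0b^m/N$ with $N_0,N\le C$. For $m\ge0$ the denominator is at most $C$. For $m<0$ it is at most $Nb^{-m}=N_0B/B_0\le8C^3$.

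Call a node *leaky* if it weighs more than its main children together. Put $\varepsilon_n=1/(8C_n^2)$. By Fact 3, the difference at a leaky node $v$ of level $n-1$ is at least $\varepsilon_nq(v)$. A node that is not leaky has no side children.

**Lemma 3.**

Let $(M,y)$ be shortest up to $\delta\log n$, with $\delta\ge0$ rational. Then there is an $s$ such that, in the tree built with
$$\sigma(n)=\min(s,\lfloor\log n\rfloor)+\lceil\delta\lceil\log n\rceil\rceil,$$
only $O(C_n^5)$ of the nodes $v_0,\dots,v_{n-1}$ are leaky. Here $C_n=O(n^{\delta\log b})$.

**Proof:**

We use two competitors. The first shows that the path avoids certain side children. The second bets on this.

Call a main child $v'$ of $v$ *flagged* if its level $n$ is at least $2^s$ and the words dropped at $v'$ weigh at least $\varepsilon_nq(v)/3$ in total. Call it *marked* if it is flagged and has no flagged proper ancestor with the same value of $\lambda$. Along any path $\lambda$ is nondecreasing, and the marked nodes have different values of $\lambda$.

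**Fact 4:** For some $s$, no word $y^{u(n)}$ is dropped at a marked child of $v_{n-1}$.

Let $A$ read $s$ in $O(\log s)$ symbols and then run the machine of Lemma 1(c) on the tree for $s$, with one change. Whenever the walk enters a marked node $v'$ after exactly $\lambda(v')$ symbols, $A$ prints the new bit and at once requests one input symbol. It stores this symbol until the walk needs it.

Take an input of length $\lambda(v')$ that leads to a marked node $v'$. Marked ancestors of $v'$ have smaller $\lambda$, so the store is empty on arrival. Thus the label of $v'$ has a description with a pause, of length $\lambda(v')+O(\log s)$. The bound $\sigma(n)=O(\log(n+2))$ is uniform in $s$. So the time is at most $T'(i+s)$, for one $T'\in\mathcal T$.

If $y^{u(n)}$ is dropped at $v'$, the label is $z^n$, and Fact 2 bounds the length by
$$u(n)-\delta\log n-s+O(\log s).$$
By Lemma 2 this cannot happen for every $s$. This proves Fact 4.

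Fix such an $s$. Delete the side children formed by words dropped at marked nodes, together with their descendants. The path $(v_n)$ survives. Call a remaining node $v$ of level $i-1$ *exposed* if its remaining children weigh at most $(1-\varepsilon_i/3)q(v)$. The parent of a marked node is exposed. Let $E(n)$ count the exposed nodes among $v_0,\dots,v_{n-1}$.

**Fact 5:** $E(n)=O(C_n^3)$.

Define $q^*(v)$ by multiplying $q(v)$ by $(1-\varepsilon_i/3)^{-1}$ for each exposed proper ancestor, where $i-1$ is the level of that ancestor. With the weights $q^*$ the remaining nodes form a $\mathcal T$-tree.

Let $A$ read a number $t$ and walk down this tree by Lemma 1. It pauses at the first node $v$ with $q^*(v)\ge b^tC_nq(v)$, where $n$ is the level of $v$. Suppose our path contains such a node, and let $v_n$ be the first. Since $q(v_n)\ge b^{-u(n)}$, Lemma 1(a) gives a description of $z^n$ with a pause, of length at most $u(n)-\delta\log n-t+O(\log t)$. By Lemma 2 this fails for some $t$. Hence
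$$\exp(E(n)\varepsilon_n/3)\le q^*(v_n)/q(v_n)=O(C_n),$$
which proves Fact 5.

Now let $v_{i-1}$ be leaky, where $2^s\le i\le n$. Its leak consists of three parts: the weight that goes to no child, and the weights dropped at its two possible main children. One part is at least $\varepsilon_iq(v_{i-1})/3$. So $v_{i-1}$ is exposed, or it has a flagged child that is not marked.

In the second case that child has a marked ancestor $v_j$, $j\le i-1$, with the same $\lambda$. Then $\lambda(v_j)=\lambda(v_{i-1})$, and $v_{j-1}$ is exposed. Consequently $\lambda$ takes at most $2E(n)$ values on the leaky nodes under consideration.

Weights with the same $\lambda$ lie within a factor $b$ of each other. Passing from a leaky node to a main child multiplies the weight by at most $1-\varepsilon_n$. Passing to a side child multiplies it by at most $\frac12$. So each value of $\lambda$ occurs at $O(1/\varepsilon_n)$ of these nodes. The total is at most $2^s+O(E(n)/\varepsilon_n)=O(C_n^5)$. ∎

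**Theorem 1.** (Statistical characterization of the sequences with a shortest program)

Let $\mathcal T$ be REC or POL, let $b\ge2$ and $z\in X^\infty$. The following are equivalent.

(a) $z$ has a shortest $\mathcal T$-program over $Y_b$.

(b) $z$ is $(p,\mathcal T)$-random for some $b$-finite $\mathcal T$-measure $p$.

In this case every shortest program $(M,y)$ has use $u(n)=-\log_bp(z^n)+O(1)$. Moreover, an algorithm with time bound in $\mathcal T$ computes from $z^n$ a list of boundedly many words that contains $y^{u(n)}$.

**Proof:**

"(a) ⇒ (b)": Apply Lemma 3 with $\delta=0$. Then $C_n$ is bounded, so there is $m\ge1$ such that no $v_n$ with $n\ge m$ is leaky. From $v_m$ on, the path uses main children only.

Give the proper prefixes of $z^m$ measure 1. Give $z^m$ measure $q(v_m)$, and give its sibling the remainder. For extensions of $z^m$, follow main children from $v_m$ and copy their weights, as long as the parent is not leaky. A missing main child counts as 0. Wherever these rules do not say how to divide $p(x)$, put $p(x0)=p(x)$ and $p(x1)=0$. This defines a $b$-finite $\mathcal T$-measure with $p(z^n)=q(v_n)$ for $n\ge m$.

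Fact 1 gives $u(n)=-\log_bp(z^n)+O(1)$. It also gives the list, since $v_n$ can be computed from $z^n$ and the finitely many nodes $v_0,\dots,v_m$.

Suppose that $a^{-|w|}/p(z^n)$ is unbounded over the descriptions of segments $z^n$ on some $a$-machine in some time $T\in\mathcal T$. Let a $b$-machine read $t$ and simulate this machine. It pauses at the first output $x$ whose description $w$ satisfies $a^{-|w|}\ge b^tp(x)$. For every $t$ we obtain a description with a pause of some $z^n$, of length at most $u(n)-t+O(\log t)$. This contradicts Lemma 2, so $z$ is $(p,\mathcal T)$-random.

"(b) ⇒ (a)": Apply Lemma 1(c) to the tree of words of positive measure. Each $z^n$ has a description. As $p$ is $b$-finite, all its descriptions have length $-\log_bp(z^n)+O(1)$. Each description of $z^{n+1}$ extends one of $z^n$. König's lemma therefore gives a $\mathcal T$-program for $z$ with use $-\log_bp(z^n)+O(1)$. By randomness it is shortest. ∎

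One may also allow competitors with no time bound.

**Corollary 1.**

Some $\mathcal T$-program for $z$ over $Y_b$ is shortest among all programs over $Y_b$ iff $z$ is Martin-Löf random for a $b$-finite $\mathcal T$-measure.

**Proof:**

We use the Levin–Schnorr criterion [14, Chapter 5]. For recursive $p$, Martin-Löf randomness is equivalent to $K(z^n)\ge-\log p(z^n)-O(1)$. It is also equivalent to the boundedness of $q(z^n)/p(z^n)$ for every lower semicomputable semimeasure $q$. Our definition of randomness, read without time bounds, follows from the second condition and implies the first.

If a program is shortest among all programs, Lemma 2 holds for it with no time bound on $A$. So the proof of "(a) ⇒ (b)" gives randomness without time bounds. The proof of "(b) ⇒ (a)" is unchanged. ∎

Two measures for which the same sequence is random must make nearly the same predictions [15]. We use this in an elementary form. Let $p,p'$ be measures that are positive on the segments of $z$. Let $\alpha_i,\alpha'_i$ be their conditional probabilities for the $i$-th bit of $z$. Let $r$ be the semimeasure whose conditional probabilities are the averages of those of $p$ and $p'$, and are 0 where one of these is undefined. Then

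(9) $\displaystyle\frac{r(z^n)^2}{p(z^n)p'(z^n)}=\prod_{i\le n}\frac{(\alpha_i+\alpha_i')^2}{4\alpha_i\alpha_i'}\ \ge\ \prod_{i\le n}\Bigl(1+\frac{(\alpha_i-\alpha_i')^2}{4}\Bigr).$

By Fact 3, a $b$-finite measure has only finitely many different conditional probabilities.

**Corollary 2.**

Let $0<\theta<1$ and $\theta\ne\frac12$. Almost every sequence produced by a coin of bias $\theta$ has no shortest $\mathcal T$-program over any alphabet.

**Proof:**

Let $p'$ be the law of the coin. It suffices to consider one of the countably many $b$-finite $\mathcal T$-measures $p$. Almost surely $r/p'$ is bounded on $z$, and every word occurs in $z$ with positive frequency. Suppose that such a $z$ is $(p,\mathcal T)$-random.

Laplace's measure gives a word of length $n$ with $k$ ones the value $1/((n+1)\binom nk)$. It is at least $p'/(n+1)$, so $p'(z^n)=O(n\,p(z^n))$ by (6). By (9), only $O(\log n)$ indices $i\le n$ have $\alpha_i\ne\alpha'_i$. Hence for each $k$ some run of $k$ ones, and some run of $k$ zeros, contains no such index.

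It follows that all $\theta^k$ and $(1-\theta)^k$ have the form $fb^e$, with $e$ an integer and $f$ in a fixed finite set of rationals. So $\theta$ is rational, and positive powers of both $\theta$ and $1-\theta$ are powers of $b$. Thus $\theta^i=(1-\theta)^j$ for some $i,j\ge1$. The numerators of $\theta$ and $1-\theta$ are coprime, so both equal 1, and $\theta=\frac12$. ∎

Call $b$ and $b'$ *independent* if no positive power of one is a power of the other. For dependent bases, $b$-finite and $b'$-finite mean the same. By Theorem 1 the same sequences then have shortest programs over both alphabets. Independent bases behave in the opposite way.

**Theorem 2.** (Two alphabets)

Let $\mathcal T$ be REC or POL, and let $b,b'$ be independent.

(a) $z$ has shortest $\mathcal T$-programs over both $Y_b$ and $Y_{b'}$ iff $z^n$ is computable from $n$ in time $T(n)$ for some $T\in\mathcal T$.

(b) There is a constant $\kappa=\kappa(b,b')$ with the following property. If $\delta>0$ and $z$ has $\mathcal T$-programs over both alphabets that are shortest up to $\delta\log n$, then their use is $O(n^{\kappa\delta})$.

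**Proof:**

We need one more arithmetical remark.

**Fact 6:** For fixed $\rho>0$, at most $CC'$ positive numbers $B$ are $C$-short in base $b$ and have $\rho B$ $C'$-short in base $b'$.

Indeed, consider the equation $\rho Nb^{-e}=N'(b')^{-e'}$. By independence, the pair $(N,N')$ determines $e$.

(a) A sequence computable in time $T$ has a program with use 0.

Conversely, Theorem 1 gives a $b$-finite $p$ and a $b'$-finite $p'$ for both of which $z$ is random. By (6), the left side of (9) is bounded. The conditional probabilities come from finite sets, so $\alpha_i=\alpha'_i$ for all large $i$. Hence $p'(z^n)/p(z^n)$ is eventually constant. By Fact 6, so is $p(z^n)$. From some point on, $z^{n+1}$ is therefore the only one-bit extension of $z^n$ with positive measure. This computes $z$ in the required time.

(b) Increasing $\delta$ by at most a factor 2, we take it rational. Call a quantity *small* if it is $O(n^{k\delta})$ for some $k$ depending only on $b,b'$. Products of small quantities are small, and so is $\log n$.

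Lemma 3 gives two trees, with weights $q,q'$, paths $(v_n),(v'_n)$ and small bounds $C_n,C'_n$. Put
$$\alpha_i=q(v_i)/q(v_{i-1}),\qquad\alpha'_i=q'(v'_i)/q'(v'_{i-1}).$$
By Fact 1 and (8), both are at least $(i+1)^{-O(1)}$. Call step $i$ *leaky* if $v_{i-1}$ or $v'_{i-1}$ is leaky. The number $L(n)$ of leaky steps $i\le n$ is small.

Form the tree of pairs of nodes with equal labels. Let a pair of children have relative weights $\alpha,\alpha'$ in the two trees. Give it relative weight $(\alpha+\alpha')/2$ if neither parent is leaky, and $\alpha\alpha'$ otherwise. This is a $\mathcal T$-tree. Let $r_n$ be the weight of $(v_n,v'_n)$. Lemma 1(a), (7) and Fact 1 give
$$r_n\le(n+1)^{O(1)}q(v_n),\qquad r_n\le(n+1)^{O(1)}q'(v'_n).$$
In the quotient $r_n^2/(q(v_n)q'(v'_n))$, a leaky step contributes the factor $\alpha_i\alpha'_i$. Every other step contributes as in (9). Therefore
$$\sum_{i\le n,\ i\text{ not leaky}}(\alpha_i-\alpha'_i)^2=O\bigl((L(n)+1)\log(n+1)\bigr).$$
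By Fact 3, each nonzero difference in this sum has absolute value at least $1/(64(C_nC'_n)^3)$. So the number of steps $i\le n$ with $\alpha_i\ne\alpha'_i$ is small.

Between such steps $q'(v'_i)/q(v_i)$ is constant. By Fact 6, $q(v_i)$ takes at most $C_nC'_n$ values there. Hence the number of $i\le n$ with $\alpha_i<1$ is small. Each of them adds $O(\log(n+1))$ to $-\log_bq(v_n)$. By Fact 1 the use over $Y_b$ is small, and by symmetry so is the other. ∎

Thus a recursively random sequence for the fair coin has a shortest binary program, namely itself. Yet for sufficiently small $\delta>0$, none of its ternary $\mathcal T$-programs is shortest even up to $\delta\log n$. With a large enough multiple of $\log n$, the alphabet ceases to matter.

**Theorem 3.** (Logarithmic tolerance)

Let $\mathcal T$ be REC or POL, let $b\ge2$ and $z\in X^\infty$. The following are equivalent.

(a) For some $\delta$, $z$ has a $\mathcal T$-program over $Y_b$ that is shortest up to $\delta\log n$.

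(b) For some $c$ and some $\mathcal T$-measure $p$, $z$ is $(p,\mathcal T)$-random up to $n^c$.

For every program $(M,y)$ as in (a), an algorithm with time bound in $\mathcal T$ computes from $z^n$ a list of polynomially many words that contains $y^{u(n)}$.

**Proof:**

"(a) ⇒ (b)": Build the tree with $\sigma(n)=(\lceil\delta\rceil+3)\lceil\log n\rceil$. Suppose $y^{u(n)}$ is dropped. By Fact 2 and Lemma 1(c), $z^n$ then has a description of length at most $u(n)-\sigma(n)$, on a fixed machine with a fixed time bound. By (7) this happens only finitely often.

So the path uses only main children from some $v_m$ on, which gives the list. Assign to each extension of $z^m$ the weight of the node reached from $v_m$ through main children, if there is one. Assign 1 to the proper prefixes of $z^m$ and 0 to all other words. This is a $\mathcal T$-semimeasure. A $\mathcal T$-measure $p$ above it satisfies $p(z^n)\ge b^{-u(n)}$. Now (7) gives (b), with $c=(\delta+2)\log b$.

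"(b) ⇒ (a)": Lemma 1(a), (b) and König's lemma give a $\mathcal T$-program with use at most $-\log_bp(z^n)+2\log_b(n+2)+3$. Every $\mathcal T$-program for $z$ has use at least $-\log_bp(z^n)-c\log_bn-O(1)$. ∎

By the theorem of [7], each learnable sequence satisfies condition (b) for REC, with $c=1$. So it has, over every alphabet, a program that is shortest up to $O(\log n)$.

Finally we show that the time bound on the shortest program cannot be omitted. The program in the proof is a halting probability in the manner of Chaitin [3].

**Theorem 4.**

There is a recursively enumerable, nonrecursive sequence $z$ which has, for every $b$, a program over $Y_b$ that is shortest among all programs over $Y_b$, no time bounds being imposed.

**Proof:**

Let $M_1,M_2,\dots$ list all machines, where $M_e$ has $b_e$ input letters. Let $x(e,w)$ be the output of $M_e$ at the moment when it has read $w$ and requests another symbol, if this moment occurs. The *level* of $(e,w)$ is $k=e+1+\lceil|w|\log b_e\rceil$.

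Start with the sequence of zeros. At stage $t$, a pair $(e,w)$ of level $k$ with $e\le t$ *attacks* if $x(e,w)$ is found within $t$ steps, has length at least $2^{k+1}$, and is a prefix of the current sequence. If some pair attacks, serve one of least level, by changing a 0 to 1 at a position in $(2^k,2^{k+1}]$. Afterwards no pair $(e,w')$ with $w\sqsubseteq w'$ attacks. No proper prefix of $w$ attacks later either, for it would already have attacked with a smaller level.

So for each $e$ the served words form a prefix-free set. The sum $\omega$ of $2^{-k}$ over all served pairs is therefore at most $\frac12$. In particular a 0 is always available. Let $z$ be the limit sequence. Each level has finitely many pairs, so no pair attacks forever. Hence

(10) if $x(e,w)\sqsubseteq z$, then $|x(e,w)|<2^{k+1}$, where $k$ is the level of $(e,w)$.

If $z$ were recursive, a machine could read $m$ in $O(\log m)$ symbols, print $2^m$ bits of $z$, and request input. This contradicts (10).

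Let $y$ be the nonterminating expansion of $\omega$ in base $b$. For $k=1,2,\dots$ read its first $\lceil k/\log b\rceil$ digits, and run the construction until the partial sum for $\omega$ exceeds their value. Less than $2^{-k}$ remains to be added. So the first $2^{k+1}$ bits of $z$ are final and can be printed. This gives $u(n)\le\lceil k/\log b\rceil$ for $n\le2^{k+1}$.

Let $(M_e,y')$ be any program for $z$ over $Y_b$, with use $u'$. It reads infinitely many symbols, since $z$ is not recursive. Apply (10) to the first $u'(n)$ symbols of $y'$. We get $n<2^{k+1}$ with $k\le e+2+u'(n)\log b$. Therefore $u(n)\le u'(n)+e+3$. ∎

By Theorems 1 and 2, this sequence cannot be random both for a 2-finite and for a 3-finite recursive measure. So neither theorem survives the removal of all time bounds.

Fuchs compares descriptions up to every recursive, nondecreasing, unbounded function. This tolerance lies between those of Theorems 1 and 3, and we have not given an exact characterization for it. Theorem 2(b) does apply to it: a sequence with best time-bounded programs in this sense over two independent alphabets has programs with use $n^{o(1)}$.

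**References:**

- [1] J.B. Anderson, S. Mohan SEQUENTIAL CODING ALGORITHMS: A SURVEY AND COST ANALYSIS. IEEE Trans. Commun. 32, 1984.
- [2] G. Barmpalias, A. Lewis-Pye COMPRESSION OF DATA STREAMS DOWN TO THEIR INFORMATION CONTENT. IEEE Trans. Inform. Theory 65, 2019; arXiv:1710.02092.
- [3] G.J. Chaitin A THEORY OF PROGRAM SIZE FORMALLY IDENTICAL TO INFORMATION THEORY. J. ACM 22, 1975.
- [4] A. Cobham ON THE BASE-DEPENDENCE OF SETS OF NUMBERS RECOGNIZABLE BY FINITE AUTOMATA. Math. Systems Theory 3, 1969.
- [5] R.P. Daley THE PROCESS COMPLEXITY AND THE UNDERSTANDING OF SEQUENCES. Proceedings of MFCS, High Tatras, 1973.
- [6] D. Doty DIMENSION EXTRACTORS AND OPTIMAL DECOMPRESSION. Theory Comput. Syst. 43, 2008; arXiv:cs/0606078.
- [7] P.H. Fuchs STATISTICAL CHARACTERIZATION OF LEARNABLE SEQUENCES. Fachbereich Mathematik, Universität Frankfurt, 1975.
- [8] D.E. Knuth, A.C. Yao THE COMPLEXITY OF NONUNIFORM RANDOM NUMBER GENERATION. In: Algorithms and Complexity (J.F. Traub, ed.), Academic Press, 1976.
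- [9] N. Mazor, A. Morgan, R. Pass LANGUAGE MODELING IS MONOTONE COMPRESSION. arXiv:2610.11031, 2026.
- [10] S. Nandakumar, S. Pulari, Akhil S, S. Sarma ONE-WAY FUNCTIONS AND POLYNOMIAL TIME DIMENSION. arXiv:2411.02392, 2024.
- [11] S. Nandakumar, Akhil S, C.S. Tiwari RESOURCE BOUNDED KUČERA–GÁCS THEOREMS. arXiv:2605.21546, 2026.
- [12] C.P. Schnorr, P. Fuchs GENERAL RANDOM SEQUENCES AND LEARNABLE SEQUENCES. J. Symbolic Logic 42, 1977.
- [13] O. Shayevitz, E. Meron, M. Feder, R. Zamir DELAY AND REDUNDANCY IN LOSSLESS SOURCE CODING. IEEE Trans. Inform. Theory 60, 2014.
- [14] A. Shen, V.A. Uspensky, N. Vereshchagin KOLMOGOROV COMPLEXITY AND ALGORITHMIC RANDOMNESS. American Mathematical Society, 2017.
- [15] V.G. Vovk ON A RANDOMNESS CRITERION. Soviet Math. Dokl. 35, 1987.
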